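# AT THE ORACLE BUDGET OF FIRST-ORDER MAML, Θ(d²) FRESH TASKS ARE NECESSARY AND SUFFICIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

First-order MAML (FOMAML) with $K$ inner steps makes $K+1$ gradient calls per task, and its error does not vanish. A recent tuning-free variant removes this error by sending the inner stepsize to zero. We ask what the same budget can achieve when the inner stepsize is fixed. Tasks are drawn afresh, and their losses on $\mathbb R^d$ have bounded gradients and Lipschitz gradients and Hessians. (i) We give tuning-free algorithms with $K+1$ calls per task that find an $\epsilon$-stationary point from $\mathcal O(d^2\epsilon^{-6})$ tasks, or from $\mathcal O(d^2\epsilon^{-4})$ tasks if the objective is strongly convex on a known ball containing a stationary point. (ii) For large $d$ and $e^{-cd}\le\epsilon\le c$, every algorithm with at most $K+1$ calls per task needs $\Omega(d^2\epsilon^{-4})$ tasks, even in the strongly convex case and with exact values and gradients. (iii) In the same range, $\Omega(d^2\epsilon^{-2})$ tasks remain necessary with up to $2K-1$ calls. The dependence on dimension is therefore exactly quadratic, and the strongly convex rate at FOMAML's budget is tight in both $d$ and $\epsilon$. It equals the rate of optimization from one noisy function value per task.

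## 1 INTRODUCTION

### 1.1 BACKGROUND

Model-Agnostic Meta-Learning (MAML) looks for an initialization that performs well after a few gradient steps on a new task (Finn et al., 2017). Computing its meta-gradient requires a backward pass through these steps. FOMAML omits that pass. Fallah et al. (2020) showed that the omission creates an error floor, which additional gradient calls can remove.

The paper *Problem-Parameter-Agnostic MAML* (Anonymous, n.d.) seeks a method that has FOMAML's cost, needs no tuning, and has no floor. Its algorithm, TFFOMAML, uses normalized momentum and an inner stepsize $\alpha\propto T^{-1/4}$, where $T$ is the training horizon. However, $\alpha$ is part of the objective. Under this schedule, the MAML gradient and the ordinary multi-task gradient differ by $\mathcal O(T^{-1/4})$, which is also the stated accuracy. The question remains for a fixed amount of adaptation:

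> At FOMAML's cost per task, can the floor be removed, and how many tasks does it take?

One approach treats the adapted loss as a noisy function value and applies zeroth-order optimization, at a cost of order $d^2$. This looks wasteful, because every call returns $d$ exact numbers. We prove that in the worst case it cannot be improved.

### 1.2 MAIN CONTRIBUTIONS

We work with fresh smooth tasks, a fixed inner stepsize, and a hard cap of $q$ calls per task. The two lower bounds below hold for large $d$ and $e^{-cd}\le\epsilon\le c$.

1. **Tuning-free convergence at FOMAML's budget.** With $q=K+1$, we reach accuracy $\epsilon$ from $\mathcal O(d^2\epsilon^{-6})$ tasks. Under strong convexity on a known ball, $\mathcal O(d^2\epsilon^{-4})$ tasks suffice (Theorem 1). These bounds combine classical tools.

2. **A lower bound for all algorithms.** Our main result is that $q=K+1$ forces $\Omega(d^2\epsilon^{-4})$ tasks (Theorem 2). It matches the dimension dependence of the first upper bound and the whole of the second. The proof couples the Hessians before and after adaptation so that the leading directional information cancels exactly.

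3. **Extra calls do not change the exponent of $d$.** Up to $q=2K-1$, at least $\Omega(d^2\epsilon^{-2})$ tasks are needed (Theorem 3).

For one-step MAML at a small fixed accuracy, this determines the task complexity at every budget:

| Calls per task | 1 | 2 (FOMAML's budget) | 3 or more |
|---|---|---|---|
| Tasks needed | no number suffices (Proposition 1) | $\Theta(d^2)$ (Theorems 1 and 2) | independent of $d$ (Remark 2) |

## 2 PROBLEM SETUP

### 2.1 MODEL-AGNOSTIC META-LEARNING

A task is a random pair $(f^{spt},f^{qry})$ of losses on $\mathbb R^d$. Fix $\alpha>0$ and $K\ge1$, and define

$$\phi_0(\theta)=\theta,\qquad \phi_{k+1}=\phi_k-\alpha\nabla f^{spt}(\phi_k),\qquad F(\theta)=\mathbb E\, f^{qry}(\phi_K(\theta)).$$

The meta-gradient is

$$\nabla F(\theta)=\mathbb E\big[(I-\alpha\nabla^2f^{spt}(\phi_0))\cdots(I-\alpha\nabla^2f^{spt}(\phi_{K-1}))\,\nabla f^{qry}(\phi_K)\big].\tag{1}$$

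If both losses equal the task's population loss, $F$ is the usual MAML objective. If they are empirical support and query losses, $F$ is the finite-shot objective. Our upper bounds cover both cases. Our lower bounds use $f^{spt}=f^{qry}$, so they do not rely on data noise.

A **$q$-call algorithm** receives $T$ independent tasks, one after another. On each task it makes at most $q$ adaptive calls. A call returns the value and gradient of either loss at a point of the algorithm's choice. The algorithm cannot return to an earlier task. It may use randomness and unlimited memory and computation, and it finally outputs a point $\hat\theta$. It has accuracy $\epsilon$ if $\mathbb E\|\nabla F(\hat\theta)\|\le\epsilon$. FOMAML with any outer optimizer and any task batch size is a $(K+1)$-call algorithm.

### 2.2 BASIC ASSUMPTIONS

**Assumption 1 (Bounded gap).** $\mathbb E|f^{qry}(0)|<\infty$ and $F(0)-\inf F\le\Delta$.

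**Assumption 2 (Smoothness).** Almost surely, each of the two losses is twice differentiable, satisfies $\|\nabla f\|\le G$ and $\|\nabla^2f\|\le l$, and has a $\rho$-Lipschitz Hessian. Moreover, $\mathbb E\nabla f^{spt}=\mathbb E\nabla f^{qry}$.

The next assumption is used only where stated.

**Assumption 3 (Local strong convexity).** $F$ is $\kappa$-strongly convex on the closed unit ball and has a stationary point in it.

The parameters $\alpha,K,G,l,\rho,\Delta$ are arbitrary fixed positive numbers. Constants $c,C$ may depend on them, and on $\kappa$ under Assumption 3. They never depend on $d$, $T$ or $\epsilon$.

## 3 PROPOSED ALGORITHMS

### 3.1 MAIN CHALLENGES

Take $K=1$. The term missing from FOMAML is $\alpha\nabla^2f(\theta)\,h$, where $h$ is the gradient after adaptation.

- **The calls come in the wrong order.** The vector $h$ becomes known only after both calls are spent. No call remains to apply the Hessian to it. Averaging over tasks reduces variance but leaves this bias unchanged.

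- **A random perturbation affects both calls.** One could make the first call at $\theta+\delta u$, for a random unit vector $u$, and form $\frac d\delta\nabla f(\theta+\delta u)\langle u,h\rangle$. If $h$ did not depend on $u$, this would estimate the missing product with second moment $\mathcal O(d/\delta^2)$. But the second call is located using the answer to the first, so $h$ does depend on $u$. Theorem 2 shows that no repair recovers a cost linear in $d$.

### 3.2 ALGORITHM DEVELOPMENT

We use the last call to measure the gain from adaptation, and insert this scalar into the one-point estimator of Nemirovski & Yudin (1983) and Flaxman et al. (2005).

---
**Algorithm 1:** Meta-gradient estimate $v(\theta,\delta)$ from $K+1$ gradient calls

1. Draw a task, a uniform unit vector $u$, and $U$ uniform on $[0,1]$. Set $x=\theta+\delta u$.
2. Run the inner loop from $x$, obtaining $g=\nabla f^{spt}(x)$ and $\phi=\phi_K(x)$.
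3. Compute $h=\nabla f^{qry}(x+U(\phi-x))$.
4. Return $v=g+\frac d\delta\langle h,\phi-x\rangle u$.
---

Let $T\ge d^2$ and write $v_t=v(\theta_t,\delta)$. We use two outer loops.

**Normalized momentum** (Cutkosky & Mehta, 2020). Set $\delta=(d^2/T)^{1/6}$, $\gamma=\delta^4/d^2$ and $\beta=\delta^5/d^2$. Starting from $\theta_0=0$ and $m_{-1}=0$, iterate

$$m_t=(1-\gamma)m_{t-1}+\gamma v_t,\qquad\theta_{t+1}=\theta_t-\beta\,m_t/\|m_t\|,\tag{2}$$

with $0/0=0$. Output a uniformly chosen point among $\theta_0,\dots,\theta_{T-1}$.

**Projected descent.** Set $\delta=(d^2/T)^{1/4}$, and let $\Pi$ be the projection onto the unit ball. Starting from $\theta_1=0$, iterate

$$\theta_{t+1}=\Pi\big(\theta_t-(T/t^2)\,v_t\big),\qquad t=1,\dots,T.\tag{3}$$

Output $\theta_{T+1}$.

Neither schedule uses $G,l,\rho,\Delta$ or $\kappa$.

## 4 THEORETICAL RESULTS AND COMPARISONS WITH PRIOR WORKS

### 4.1 BIAS AND VARIANCE AT FOMAML'S BUDGET

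The following lemmas hold under Assumptions 1 and 2. The first is standard (Fallah et al., 2020; Ji et al., 2022). All proofs are in Appendix B.

**Lemma 1 (Smoothness).** $\nabla F$ is bounded and $L$-Lipschitz, with constants depending only on $\alpha,K,G,l,\rho$.

**Lemma 2 (Controllable bias).** For $0<\delta\le1$, Algorithm 1 satisfies

$$\|\mathbb Ev-\nabla F(\theta)\|\le(L+2l)\delta,\qquad\|v\|\le(G+\alpha KG^2)\,d/\delta.$$

The bias can thus be reduced without changing $\alpha$, at the cost of a second moment of order $d^2/\delta^2$.

### 4.2 THEORETICAL RESULTS

**Theorem 1 (Tuning-free convergence).** Let Assumptions 1 and 2 hold, and let $T\ge d^2$.

(a) Method (2) satisfies $\mathbb E\|\nabla F(\hat\theta)\|\le C(d^2/T)^{1/6}$.

(b) If Assumption 3 also holds, method (3) satisfies $\mathbb E\|\nabla F(\hat\theta)\|\le C(d^2/T)^{1/4}$.

Call a task distribution **benign** if $f^{spt}=f^{qry}$ is almost surely convex and Assumptions 1–3 hold with $\kappa=\kappa_0$. Here $\kappa_0>0$ is a constant, depending only on $\alpha,K,G,l,\rho,\Delta$, that is fixed in Lemma 3.

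**Theorem 2 (Lower bound at FOMAML's budget).** There are $c,d_0>0$ such that the following holds for $d\ge d_0$ and $T\le e^{cd}$. For every $(K+1)$-call algorithm, some benign task distribution satisfies

$$\mathbb E\|\nabla F(\hat\theta)\|\ge c\min\{1,(d^2/T)^{1/4}\}.$$

**Theorem 3 (Larger budgets).** Let $K\ge2$. There are $c,d_0>0$ such that the following holds for $d\ge d_0$ and $T\le e^{cd}$. For every $(2K-1)$-call algorithm, some benign task distribution satisfies

$$\mathbb E\|\nabla F(\hat\theta)\|\ge c\min\{1,(d^2/T)^{1/2}\}.$$

Solving these bounds for $T$ gives the task complexity.

**Corollary 1.** Let $d$ be large and $e^{-cd}\le\epsilon\le c$, for a sufficiently small $c>0$.

(a) Under Assumptions 1–3 with $\kappa\le\kappa_0$, the minimax number of tasks for $q=K+1$ is $\Theta(d^2\epsilon^{-4})$.

(b) Under Assumptions 1 and 2, for fixed $\epsilon$ and every $K+1\le q\le\max\{2,2K-1\}$, it is $\Theta(d^2)$.

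An elementary argument also shows that the budget in Theorem 1 cannot be lowered.

**Proposition 1.** Let $d\ge2K+2$. For every $T$ and every $K$-call algorithm, some benign task distribution satisfies $\mathbb E\|\nabla F(\hat\theta)\|\ge c$.

### 4.3 COMPARISONS WITH PRIOR WORK

**Remark 1 (TFFOMAML).** The $\mathcal O(T^{-1/4})$ bound stated for TFFOMAML has no dimension factor. By Theorem 2, such a bound is impossible for fixed $\alpha$ and fresh tasks, however the two calls and the outer optimizer are redesigned. There is no contradiction, because our constant $c$ depends on $\alpha$. For $K=1$, equation (1) gives $\|\nabla F-\mathbb E\nabla f^{qry}\|\le2\alpha lG$, so the difficulty disappears as $\alpha\to0$.

**Remark 2 (Hessian-free MAML).** Following Fallah et al. (2020), each product $\nabla^2f^{spt}(\phi_k)v$ in (1) can be replaced by a finite difference. One-sided differences reuse the forward gradients and need $2K+1$ calls in total. The resulting estimate is bounded independently of $d$ and has arbitrarily small bias, so $\mathcal O(\epsilon^{-4})$ tasks suffice. For $K=1$, Theorem 2 shows that the third call is worth a factor of $d^2$ in tasks.

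**Remark 3 (Zeroth-order optimization).** For smooth strongly convex functions observed through noisy values, the minimax optimization error is of order $d/\sqrt T$ (Shamir, 2013; Akhavan et al., 2020). This corresponds to gradient norm $(d^2/T)^{1/4}$. Those lower bounds give the learner one noisy scalar per round. Theorem 2 obtains the same rate although the learner sees $K+1$ exact gradients of the same task.

**Remark 4 (Hard cap).** Likhosherstov et al. (2021) debias FOMAML by computing the exact meta-gradient on a random fraction of tasks. This exceeds the cap on those tasks, so our lower bounds do not apply to it. They do show that some tasks must exceed FOMAML's budget if the factor $d^2$ is to be avoided.

## 5 CONCLUSIONS

With fresh smooth tasks and a fixed inner stepsize, FOMAML's error floor can be removed without tuning and without additional calls per task. The necessary and sufficient price is a factor of $d^2$ in the number of tasks.

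Two questions remain unresolved here. Without Assumption 3, our bounds at $q=K+1$ place the exponent of $1/\epsilon$ between 4 and 6. For $K\ge2$, our quadratic lower bound does not cover the budget $q=2K$. We have not optimized the dependence of the constants on $\alpha$ or $K$.

## A RELATED WORKS

**First-order meta-learning.** ES-MAML (Song et al., 2020) applies zeroth-order smoothing to the adapted loss. It is the closest predecessor of Algorithm 1, which differs by using gradients alone and smoothing only the adaptation gain. Chayti & Jaggi (2026) give a convergent first-order method for a proximal objective, using two inner solves per task.

**Bilevel complexity.** Kwon et al. (2024), Gu et al. (2026) and Pan & Yang (2026) study stochastic first-order oracles for a bilevel problem that can be queried repeatedly. Here the oracle is exact, and the difficulty comes from limited access to each task.

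**Lower-bound techniques.** Hiding random directions to force an order on the calls is standard (Woodworth & Srebro, 2016; Carmon et al., 2020). So is combining a bound on the trace of the Fisher information with the van Trees inequality (see Barnes et al., 2020). Our contributions are the constructions and information bounds in Sections B.4 and B.5.

## B THEORETICAL ANALYSIS

### B.1 INTERMEDIATE RESULTS

*Proof of Lemma 1.* The map $\phi_k$ is $(1+\alpha l)^k$-Lipschitz. Hence every factor in (1) is bounded and Lipschitz in $\theta$, and so is their product. ∎

*Proof of Lemma 2.* Put $\bar f=\mathbb Ef^{qry}$ and $R=F-\bar f$. Averaging over $U$ gives

$$\mathbb E_U\langle h,\phi-x\rangle=f^{qry}(\phi)-f^{qry}(x),$$

whose mean over the task is $R(x)$. By the divergence theorem,

$$\mathbb Ev=\mathbb E\nabla\bar f(\theta+\delta u)+\mathbb E\nabla R(\theta+\delta u'),$$

where $u'$ is uniform in the unit ball. The two gradients are $l$-Lipschitz and $(L+l)$-Lipschitz, which proves the bias bound. The norm bound follows from $\|\phi-x\|\le\alpha KG$. ∎

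### B.2 CONVERGENCE OF THE PROPOSED ALGORITHMS

*Proof of Theorem 1(a).* Let $e_t=m_t-\nabla F(\theta_t)$. Since $\langle\nabla F(\theta_t),m_t/\|m_t\|\rangle\ge\|\nabla F(\theta_t)\|-2\|e_t\|$, smoothness gives

$$F(\theta_{t+1})\le F(\theta_t)-\beta\|\nabla F(\theta_t)\|+2\beta\|e_t\|+L\beta^2/2.$$

Unrolling the momentum recursion gives

$$e_t=-(1-\gamma)^{t+1}\nabla F(\theta_0)+\gamma\sum_{s=0}^t(1-\gamma)^{t-s}\big(v_s-\nabla F(\theta_s)\big)+\sum_{s=1}^t(1-\gamma)^{t-s+1}\big(\nabla F(\theta_{s-1})-\nabla F(\theta_s)\big).$$

Split $v_s-\nabla F(\theta_s)$ into its conditional mean and a martingale difference. Lemmas 1 and 2 then give

$$\mathbb E\|e_t\|\le C\big((1-\gamma)^{t+1}+\delta+\sqrt\gamma\,d/\delta+\beta/\gamma\big).$$

Summing the descent inequality yields

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|\le C\Big(\frac1{\beta T}+\frac1{\gamma T}+\delta+\frac{\sqrt\gamma\,d}\delta+\frac\beta\gamma\Big).$$

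Each term in parentheses is at most $\delta$. ∎

*Proof of Theorem 1(b).* Let $\theta^*$ be the stationary point, $r_t=\mathbb E\|\theta_t-\theta^*\|^2$ and $\beta_t=T/t^2$. Note that $d^2/\delta^2=T\delta^2$. Strong convexity, Lemma 2 and Young's inequality give

$$r_{t+1}\le e^{-\kappa\beta_t}r_t+C\delta^2(\beta_t+T\beta_t^2).$$

Since $\sum_{s=t+1}^T\beta_s\ge T/(2t)-1$, we obtain

$$r_{T+1}\le e^{-\kappa T}+\frac{C\delta^2}T\sum_{t=1}^T\big((T/t)^2+(T/t)^4\big)e^{-\kappa T/(2t)}\le C\delta^2.$$

The last step uses that each summand is bounded by a constant. Lemma 1 finishes the proof. ∎

### B.3 FROM ESTIMATION TO META-LEARNING

Replacing $f$ by $\alpha f$ rescales $F$ and the constants, so we may assume $\alpha=1$. Write $\theta=(x,y)\in\mathbb R^m\times\mathbb R^{d-m}$, with $m\le d/2$.

A **payload** is a tuple $p=(p_0,\dots,p_K)$ of smooth functions on $\mathbb R^m$. It is **bounded** if their derivatives of orders $0$ to $3$ have operator norm at most $\Lambda$ on the unit ball, where $\Lambda$ is a sufficiently large absolute constant. We place $p_j$ in a small region, called a room, around the $j$-th inner iterate.

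Fix two auxiliary functions.

- $\psi$ is a smooth function of $\|\cdot\|^2$ that equals $1$ on the ball of radius $1/2$ and $0$ outside the unit ball.
- $H$ is a smooth convex radial function that equals $\|\theta\|^2/2$ for $\|\theta\|\le2$ and has constant radial slope for $\|\theta\|\ge3$.

Their derivatives of orders $1$ to $3$ are bounded independently of the dimension.

Choose $\mu>0$ sufficiently small, and then $\iota>0$ sufficiently small relative to $\mu$. For a small $c_K>0$, put

$$\eta_0=\eta_1=\iota,\qquad\eta_{j+1}=c_K\iota\eta_j^3\quad(1\le j<K),\qquad\lambda=c_K\iota\eta_K^3/\Lambda.$$

Draw independent uniform unit vectors $k_1,\dots,k_K\in\mathbb R^{d-m}$, called **keys**, independently of the payload. Set

$$y_0=0,\qquad y_1=\eta_1k_1,\qquad y_{j+1}=(1-\mu)y_j+\eta_1k_1+\eta_{j+1}k_{j+1}\quad(1\le j<K).$$

**Room $j$** is the closed ball of radius $\eta_j/8$ around $(0,y_j)$. Since $\langle y_{j+1}-y_j,k_1\rangle\ge\eta_1/2$, the rooms are disjoint. They lie in the unit ball. With $\psi_j(\theta)=\psi\big(8(\theta-(0,y_j))/\eta_j\big)$, define the task

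$$f(\theta)=\mu H(\theta)-\eta_1\langle k_1,y\rangle-\sum_{j=1}^{K-1}\eta_{j+1}\psi_j(\theta)\langle k_{j+1},y\rangle+\lambda\sum_{j=0}^K\psi_j(\theta)p_j(x).\tag{4}$$

For any payload, also define $x_0=0$ and

$$x_{j+1}=(1-\mu)x_j-\lambda\nabla p_j(x_j),\qquad J_j=(1-\mu)I-\lambda\nabla^2p_j(x_j),$$

$$\Gamma(p)=J_0\cdots J_{K-1}\big(\mu x_K+\lambda\nabla p_K(x_K)\big).$$

**Lemma 3 (Embedding).** Every distribution of bounded payloads yields a benign task distribution. With $\mu'=\mu(1-\mu)^{2K}$, it has the following properties.

(i) $\nabla F(\theta)-\mu'\theta$ is $(\mu'/100)$-Lipschitz on the unit ball.

(ii) $\|\nabla F\|\ge\mu/2$ outside the unit ball.

(iii) $\nabla F(0)=(\mathbb E\Gamma(p),0)$.

*Proof.* The two sums in (4) are supported in the unit ball, and together their derivatives of orders $0$ to $3$ are at most $\iota$. Thus $f$ is convex, its derivatives of orders $1$ to $3$ are $\mathcal O(\mu)$, and $f\ge-C\mu$. Also $F(0)\le C\mu$. Assumptions 1 and 2 follow for small $\mu$.

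An inner loop started in the unit ball stays in the ball of radius $2$. There, $f-\mu\|\theta\|^2/2$ has derivatives of orders $1$ to $3$ at most $2\iota$. By the chain rule, $\nabla^2F=\mu'I+\mathcal O(\iota)$ on the unit ball and $\nabla F(0)=\mathcal O(\iota)$. This proves (i), and Assumption 3 with $\kappa_0=\mu'/2$.

Everywhere, (1) gives $\nabla F=\mu\nabla H+\mathcal O(\mu^2+\iota)$. This proves (ii).

Finally, $\|x_j\|\le K\lambda\Lambda<\eta_K/16$. By induction, $\phi_j(0)=(x_j,y_j)$ and $\psi_j=1$ near this point. The Hessians in (1) are therefore block diagonal. The $x$-block of the task's meta-gradient is $\Gamma(p)$. The $y$-block is linear in the keys and has mean zero. ∎

In a round of **ordered access**, a learner receives a fresh payload and makes at most $q$ calls. Each call returns $(p_j(x),\nabla p_j(x))$ for a chosen index $j$ and a chosen point with $\|x\|\le1$. The first call is to $p_0$, and $p_j$ may be called only after $p_{j-1}$ has been called.

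**Lemma 4 (Reduction).** Let $q\le2K$ and $d/(4K+4)\le n\le m$. Suppose that payload laws indexed by $w\in\mathbb R^n$, $\|w\|\le1$, satisfy the following conditions.

(a) The payload is bounded with probability at least $1-Ce^{-cn}$.

(b) $\mathbb E_w\Gamma=\omega\,(w,0)$ and $\mathbb E_w\|\Gamma\|^2\le C$, where $cT^{-1/2}\le|\omega|\le\lambda$.

(c) For every strategy, a round of ordered access can be simulated, without knowing $w$, from an experiment whose Fisher information about $w$ has trace at most $n^2/T$.

Then there are $c_1,d_0>0$ such that, for $d\ge d_0$ and $T\le e^{c_1d}$, every $q$-call algorithm has $\mathbb E\|\nabla F(\hat\theta)\|\ge|\omega|/1000$ on some benign distribution.

*Proof.* **Estimation is hard.** We use the van Trees inequality (Gill & Levit, 1995). Consider a regular model with Fisher information $\mathcal I(w)$, and a continuously differentiable prior density on a cube that vanishes on the boundary. If the prior's Fisher information has trace $\mathcal J$, then every estimator satisfies

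$$\mathbb E\|\hat w-w\|^2\ge\frac{n^2}{\mathbb E\operatorname{tr}\mathcal I(w)+\mathcal J}.$$

Take the prior $\prod_i\sqrt n\cos^2(\pi\sqrt n\,w_i/2)$ on $[-n^{-1/2},n^{-1/2}]^n$, for which $\mathcal J=\pi^2n^2$. The scores of successive rounds are martingale differences, so their informations add. By (c), after $T$ rounds of ordered access,

$$\mathbb E\|\hat w-w\|^2\ge\frac1{1+\pi^2}>\frac1{11}.\tag{5}$$

**Access to (4) is ordered with high probability.** At the start of a task, declare only room $0$ open. Room $1$ opens after the first call. For $1\le j<K$, room $j+1$ opens after a call inside the open room $j$.

Consider the oracle that deletes from (4) all terms containing the cutoff of an unopened room. A learner with ordered access can simulate this oracle by drawing the keys itself.

While room $j$ is unopened, $k_j$ is independent of the simulated history and of the other keys. A given call then lands in room $j$ only if $k_j$ lies in a prescribed ball of radius $1/8$. Such a set is contained in a spherical cap $\{\langle k,v\rangle\ge1/2\}$ with $\|v\|=1$, which has measure at most $e^{-(d-m)/8}$. Hence the simulated and true oracles agree throughout, except with probability $qKTe^{-d/16}$.

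For the actual task distribution, condition the payload on being bounded. By (a), this changes the law of the run by at most $CTe^{-cn}$ in total variation. By (b) and Cauchy–Schwarz, it changes $\mathbb E\Gamma$ by at most $Ce^{-cn/2}$. For small $c_1$ and large $d_0$, the two runs can therefore be coupled with failure probability at most $0.008$, and

$$\|\nabla F(0)-\omega\bar w\|\le|\omega|/100,\qquad\bar w=(w,0)\in\mathbb R^d.$$

**A stationary point reveals $w$.** Put $v=-\mu'\hat\theta/\omega$, and let $\hat w$ be its projection onto the unit ball of $\mathbb R^n\times\{0\}$. Suppose that $\|\nabla F(\hat\theta)\|\le|\omega|/10$. By Lemma 3(ii), $\hat\theta$ lies in the unit ball. Lemma 3(i) then gives

$$\|v-\bar w\|\le0.1+0.01+\|v\|/100,$$

so $\|\hat w-w\|\le1/8$. In every case, $\|\hat w-w\|\le2$. Thus (5) implies

$$\tfrac1{11}\le\tfrac1{64}+4\Big(\Pr\big[\|\nabla F(\hat\theta)\|>|\omega|/10\big]+0.008\Big).$$

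The probability is at least $0.01$ on average over $w$, and hence for some $w$. ∎

Both constructions below use the same random variables to hide information. Let $\varrho(t)\propto\exp(-1/(1-t^2))$ be a density on $(-1,1)$. It satisfies $\int(\varrho^{(j)})^2/\varrho<\infty$ for every $j$.

A **mask pair** $(\zeta,\zeta')\in\mathbb R^n\times\mathbb R^n$ is generated as follows. Draw $\tau_1,\tau_2,\tau_3$ independently from $\varrho$, and put

$$\Sigma=\begin{pmatrix}3+\tau_1&\tau_2\\\tau_2&3+\tau_3\end{pmatrix}\succeq I.$$

Given $\Sigma$, the coordinate pairs $(\zeta_i,\zeta_i')$ are independent $\mathcal N(0,\Sigma/n)$. The random covariance prevents the norms and inner product of the two vectors from concentrating.

### B.4 LOWER BOUND AT FOMAML'S BUDGET

Let $m=n=\lfloor d/2\rfloor$ and $0<r\le1$. Call a centered symmetric Gaussian matrix $M$ a GOE matrix if

$$\mathbb E[(s^\top Mu)(t^\top Mz)]=\big(\langle s,t\rangle\langle u,z\rangle+\langle s,z\rangle\langle u,t\rangle\big)/n.\tag{6}$$

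Its law is isotropic for the Frobenius inner product on symmetric matrices.

Draw the following objects independently:

- a mask pair $(\zeta,\zeta')$, with its parameters $\tau_1,\tau_2,\tau_3$;
- scalars $\tau_4,\tau_5,\nu,\nu'$ with density $\varrho$;
- a vector $\xi$ uniform in the unit ball of $\mathbb R^n$;
- two GOE matrices $M,M'$.

Write $\tau=(\tau_1,\dots,\tau_5)$. On symmetric matrices, define the linear map

$$\mathcal L(M)=\tfrac14\big(Mw\xi^\top+\xi w^\top M+(\tau_4-\langle w,\xi\rangle)M\big).\tag{7}$$

It is a contraction in the Frobenius norm, so we may set

$$W=\mathcal L(M)+(\mathrm{Id}-\mathcal L\mathcal L^*)^{1/2}(M').$$

Given $(\xi,\tau)$, the matrices $M$ and $W$ are jointly Gaussian, and each is GOE. Only their correlation depends on $w$. The payload is

$$p_0(x)=\nu+\langle\xi+\zeta,x\rangle+\tfrac r2\psi(x/r)\,x^\top Mx,$$

$$p_K(z)=\nu'+\langle\zeta',z\rangle+\tfrac12z^\top(W+\tau_5I)z,$$

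with $p_j=0$ for $0<j<K$.

The last term of $p_0$ equals $r^3\Psi(x/r)$, where $\Psi(u)=\psi(u)u^\top Mu/2$. So the payload is bounded, uniformly in $r$, whenever $\|M\|,\|W\|,\|\zeta\|,\|\zeta'\|\le3$. By Gaussian concentration, this has probability at least $1-Ce^{-cn}$.

**Lemma 5 (The meta-gradient contains $w$).** We have $\mathbb E\|\Gamma\|^2\le C$ and

$$\mathbb E\Gamma=r\lambda^3(1-\mu)^{2K-2}\frac{n+1}{4(n+2)}\,w.$$

*Proof.* Here $x_K=-\lambda(1-\mu)^{K-1}(\xi+\zeta)$ and

$$\Gamma=(1-\mu)^{K-1}\big((1-\mu)I-\lambda rM\big)\big(\mu x_K+\lambda\zeta'+\lambda(W+\tau_5I)x_K\big).$$

The moment bound is immediate. On expanding, every term has mean zero except $r\lambda^3(1-\mu)^{2K-2}MW\xi$. By (6) and (7),

$$4\,\mathbb E[MW\xi\mid\xi]=(1+2/n)\|\xi\|^2w-\langle w,\xi\rangle\xi.$$

Now use $\mathbb E\xi\xi^\top=I/(n+2)$. ∎

A **probe** observes $(p_0(x),\nabla p_0(x))$ at a chosen $x$. It then observes $(p_K(z),\nabla p_K(z))$ at a point $z$ in the unit ball that may depend on the first answer.

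**Lemma 6 (Information in a probe).** The Fisher information of every probe has trace at most $C_0r^4$, where $C_0$ is an absolute constant.

*Proof.* If $\|x\|\ge r$, the first answer does not involve $M$, and the law of the probe does not depend on $w$. So let $x=ru$ with $\|u\|<1$. We keep $z$ fixed until Step 4.

**Step 1: Differentiate the characteristic function.** The observation is equivalent to $O=(O_1,O_2)$, where

$$O_1=\big(\nabla p_0(x),\ p_0(x)-\langle\nabla p_0(x),x\rangle\big),\qquad O_2=\big(\nabla p_K(z),\ p_K(z)-\langle\nabla p_K(z),z\rangle\big).$$

We can write $O=N+S$, with $N=(\zeta,\nu,\zeta',\nu')$ and $S$ a function of $(\xi,\tau,M,W)$. Given $\tau$, the vector $N$ is independent of $(\xi,M,W)$ and has a smooth density $\pi_\tau$.

Let $(s,s_0,t,t_0)$ be the Fourier variables. Their inner product with $S$ is

$$\langle s,\xi\rangle+r^2\tilde s^\top Mu+\tilde t^\top(W+\tau_5I)z.$$

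Here, writing $\nabla\psi(u)=\psi' u$ with $|\psi'|\le C$,

$$\tilde t=t-\tfrac12t_0z,\qquad\tilde s=\psi(u)s+\ell u,\qquad\ell=\tfrac12\psi'\langle s,u\rangle-\tfrac r2\big(\psi(u)+\psi'\|u\|^2\big)s_0.$$

Define the matrices

$$B=\tilde su^\top+u\tilde s^\top,\qquad D_1=z\tilde t^\top B+\tilde tz^\top B,\qquad D=D_1-(\tilde t^\top Bz)I.$$

By (6) and (7),

$$\operatorname{Cov}(\tilde s^\top Mu,\ \tilde t^\top Wz\mid\xi,\tau)=\frac{\langle\xi,Dw\rangle+\tau_4\,\tilde t^\top Bz}{4n}.$$

Put $\Theta=r^2\tilde t^\top Bz/n$. The characteristic function of $O$ given $(\xi,\tau)$ is therefore

$$\chi=\chi_0\exp\Big(i\langle s,\xi\rangle-\frac{r^2\langle\xi,Dw\rangle}{4n}-\frac{\tau_1\|s\|^2+2\tau_2\langle s,t\rangle+\tau_3\|t\|^2}{2n}-\frac{\tau_4\Theta}4+i\tau_5\langle\tilde t,z\rangle\Big),\tag{8}$$

where $\chi_0$ does not depend on $(w,\xi,\tau)$.

Let $a=n(1-\|\xi\|^2)/2$. Integration by parts on the ball gives the Stein identity $\mathbb E[\xi h(\xi)]=n^{-1}\mathbb E[a\nabla h(\xi)]$. Also $0\le a\le-n\log\|\xi\|$, and the right side is a standard exponential variable, so $\mathbb Ea^2\le2$. Differentiating (8) in $w$ and applying the identity gives

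$$\nabla_w\mathbb E\chi=r^2Q\;\mathbb E[a\chi],\qquad Q=-\frac{i\,D^\top s}{4n^2}+\frac{r^2D^\top Dw}{16n^3}.\tag{9}$$

**Step 2: Expand $Q$.** We use three types of symbols.

- Type I: $\|s\|^2/n,\ \langle s,t\rangle/n,\ \|t\|^2/n,\ \Theta,\ \langle\tilde t,z\rangle$.
- Type II: $s_0,\ t_0,\ \langle s,u\rangle/\sqrt n,\ \langle t,u\rangle/\sqrt n$.
- Type III: $\langle s,v\rangle/n$ and $\langle t,v\rangle/n$, for any $\|v\|\le1$.

A **tame scalar** is a sum of products of symbols. A **tame vector** is a sum of tame scalars multiplied by $s/n$, by $t/n$, or by a vector $v$ with $\|v\|\le1$. In both definitions, the number of terms, the number of factors and the coefficients are bounded by absolute constants. Coefficients and vectors $v$ may depend on $u,z,w,r,n$, but not on the Fourier variables. Inner products of tame vectors are tame.

We claim that $Q$ is tame. By definition, the scalars

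$$\ell/\sqrt n,\qquad\langle u,\tilde t\rangle/\sqrt n,\qquad\langle s,\tilde t\rangle/n,\qquad\|\tilde t\|^2/n$$

and the vectors $\tilde s/n$ and $\tilde t/n$ are tame. So is

$$\frac{\langle\tilde s,\tilde t\rangle}n=\psi(u)\frac{\langle s,\tilde t\rangle}n+\frac\ell{\sqrt n}\cdot\frac{\langle u,\tilde t\rangle}{\sqrt n}.$$

Consequently, $A_1=B\tilde t/n^{3/2}$ and $A_2=Bz/n$ are tame vectors.

For the first term of $Q$, substitute $B=\psi(u)(su^\top+us^\top)+2\ell uu^\top$ into

$$D^\top s=\langle s,z\rangle B\tilde t+\langle s,\tilde t\rangle Bz-(\tilde t^\top Bz)s.$$

In the part multiplied by $\psi(u)$, all multiples of $s$ cancel. This cancellation is the purpose of the term $-\langle w,\xi\rangle M$ in (7). What remains is

$$D^\top s=2\psi(u)\langle s,\tilde t\rangle\langle s,z\rangle u+2\ell\big(\langle u,\tilde t\rangle\langle s,z\rangle u+\langle u,z\rangle\langle s,\tilde t\rangle u-\langle u,\tilde t\rangle\langle u,z\rangle s\big).$$

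Every term is tame after division by $n^2$.

For the second term of $Q$, use $D_1=n^{3/2}zA_1^\top+n\tilde tA_2^\top$ to obtain

$$\frac{D_1^\top D_1w}{n^3}=\|z\|^2\langle A_1,w\rangle A_1+\frac{\|\tilde t\|^2}n\langle A_2,w\rangle A_2+\frac{\langle\tilde t,z\rangle}{\sqrt n}\big(\langle A_2,w\rangle A_1+\langle A_1,w\rangle A_2\big),$$

which is tame. The remainder is

$$\frac{r^2(D^\top D-D_1^\top D_1)w}{n^3}=-\Theta\,\frac{(D+D_1^\top)w}{n^2}.$$

It is tame because the last fraction is a sum of terms bilinear in $\tilde s/n$ and $\tilde t/n$, formed with the vectors $u,z,w$. This proves the claim.

**Step 3: Invert the Fourier transform.** Consider one term of $Q$ in (9).

The exponent in (8) is affine in $\tau$. Up to absolute constants, its five coefficients are the five Type I symbols. Multiplying $\chi$ by a product of these symbols therefore differentiates it in $\tau$. Integration by parts replaces that product by a weight $\prod_j\varrho^{(m_j)}(\tau_j)/\varrho(\tau_j)$. This weight has bounded second moment and does not depend on $z$.

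The other factors become derivatives of $\pi_\tau$. The factors $s_0,t_0$ give weights of the same form in $\nu,\nu'$.

Suppose the term has $h$ factors $\langle s,u\rangle/\sqrt n$ or $\langle t,u\rangle/\sqrt n$. Suppose it also has $j$ occurrences of $s/n$ or $t/n$, counting Type III symbols and the final vector. Leave those $j$ indices uncontracted. The corresponding derivatives of the Gaussian density, divided by that density, form a tensor with $n^j$ entries that does not depend on $z$.

For a Gaussian density with covariance at least $I/n$, a derivative along $k$ vectors of norm at most $1$, divided by the density, has second moment at most $k!\,n^k$. This is the usual Hermite identity: the second moment is the permanent of the Gram matrix of those vectors in the precision inner product. The expected squared Frobenius norm of our tensor, given $\tau$, is thus at most

$$n^j\cdot\frac{(h+j)!\,n^{h+j}}{n^h\,n^{2j}}=(h+j)!.$$

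Contraction with vectors of norm at most $1$ cannot increase the Frobenius norm.

The function $\chi$ decays faster than any polynomial, so (9) can be inverted. For the density $g_w(o;z)=\mathbb E\,\pi_\tau(o-S)$ of $O$, we obtain

$$\nabla_wg_w(o;z)=r^2\,\mathbb E\big[a\,V_z(\tau,o-S)\,\pi_\tau(o-S)\big].$$

Here $\|V_z\|\le Y$ pointwise, where $Y$ is a constant times the sum of the above weighted Frobenius norms. The function $Y$ **does not depend on $z$**, and $\mathbb EY(\tau,N)^2\le C$.

**Step 4: Allow adaptivity.** By Cauchy–Schwarz,

$$\frac{\|\nabla_wg_w(o;z)\|^2}{g_w(o;z)}\le r^4\,\mathbb E\big[a^2\,Y(\tau,o-S)^2\,\pi_\tau(o-S)\big].$$

For an adaptive probe, the density is $g_w(o_1,o_2;z(o_1))$. Only the second half of $S$ depends on $z$. Substitute $z=z(o_1)$ and integrate first over $o_2$, then over $o_1$. Both shifts disappear, and the result is $r^4\,\mathbb Ea^2\,\mathbb EY^2\le C_0r^4$. ∎

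*Proof of Theorem 2.* With $K+1$ ordered calls, a learner can reach $p_K$ only by calling $p_0,p_1,\dots,p_K$ once each. This is a probe, since the intermediate functions vanish.

In any other round, the learner sees only $p_0$. Its answers after the first can be generated from the conditional law of $p_0$ given the first answer, and this law does not depend on $w$. So every round can be simulated from a probe.

Take $r=\min\{1,(n^2/(C_0T))^{1/4}\}$. Lemma 6 gives condition (c) of Lemma 4. Lemma 5 gives condition (b), with $|\omega|\ge cr$. Condition (a) was checked above, and Lemma 4 proves the theorem. ∎

### B.5 LOWER BOUNDS AT OTHER BUDGETS

*Proof of Theorem 3.* Let $n=\lfloor d/(2K+2)\rfloor$ and $m=(K+1)n$. Write $x=(x^{(0)},\dots,x^{(K)})$ in blocks of size $n$. For each $j<K$, independently draw a matrix $Z_j$ with i.i.d. $\mathcal N(0,1/n)$ entries and a mask pair $(\zeta_j,\zeta_j')$. For $0<r\le1$, set

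$$b_0=rw,\qquad b_{j+1}=Z_jb_j+\zeta_j',$$

$$p_j(x)=\langle x^{(j+1)},Z_jx^{(j)}+\zeta_j\rangle\quad(j<K),\qquad p_K(x)=\langle b_K,x^{(K)}\rangle.$$

With $\Lambda$ now chosen depending on $K$, which Lemmas 3 and 4 permit, Gaussian concentration gives condition (a) of Lemma 4 and $\mathbb E\|\Gamma\|^2\le C$.

**The mean.** Given the matrices, $\Gamma$ is affine in the masks, which are centered. After averaging over the masks, block $j$ of $\Gamma$ is a deterministic multiple of

$$Z_j^\top\cdots Z_{K-1}^\top Z_{K-1}\cdots Z_0\,w.$$

For $j\ge1$, this is odd in $Z_0$ and has mean zero. For $j=0$, its mean is $w$. Thus $\mathbb E\Gamma=\omega(w,0)$ with $\omega=r\lambda(-\lambda)^K$.

**Reduction to two single calls.** We show that the Fisher information of one round has trace at most $Cr^2$.

Transcripts that never call $p_K$ have likelihood independent of $w$. In any other transcript, each of $p_0,\dots,p_{K-1}$ is called at least once, and together they receive at most $2K-2$ calls. Hence two of them, say $p_i$ and $p_j$ with $i<j$, are called exactly once.

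For each pair $i<j$, stop the strategy just before any second call to $p_i$ or $p_j$. The original and stopped strategies give the same likelihood to transcripts in which both are called once. It therefore suffices to bound the information of each stopped strategy and sum over pairs.

Fix $i<j$. Give the learner all matrices except $Z_i,Z_j$, and all mask pairs except pair $j$. The stopped strategy can then be simulated from two successive observations:

1. $Z_iu$ and $Z_i^\top v$, for chosen unit vectors $u,v$.
2. $Z_ju'+\zeta_j$, $Z_j^\top v'$ and $b_{j+1}$, for chosen vectors with $\|u'\|\le1$ and $\|v'\|=1$.

**The first observation leaves three parameters.** Let $P_u$ denote the projection onto $u^\perp$. Conditionally on the first observation, $Z_ib_i$ has the law of

$$\langle u,b_i\rangle Z_iu+\langle P_uZ_i^\top v,b_i\rangle v+\|P_ub_i\|\,g,\qquad g\sim\mathcal N(0,P_v/n).$$

The matrix $Z_i$ affects the second observation only through this vector. Generate it by this formula and also reveal $g$.

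Everything revealed so far has a law independent of $w$, and $b_j$ is now a known Lipschitz function of $w$. It depends on $w$ through three scalars, so its Jacobian, which exists almost everywhere, has rank at most three. Hence

$$\|b_j\|\le X,\qquad\|\partial b_j/\partial w\|_F^2\le3r^2X^2,\tag{10}$$

where $X$ is a polynomial in the norms of the Gaussian objects and $\mathbb EX^4\le C$.

**The second observation has bounded information in each direction.** Rotate the output space so that $v'=e_1$, and write $h=Z_j^\top e_1$. Let $A$ be the $2\times2$ Gram matrix of $(u',b_j)$, and let $\Sigma$ be the covariance parameter of mask pair $j$. Reveal also $\Sigma^*=\Sigma+A$.

Vary $b_j$ in a direction $\dot b$. Then $\|\dot A\|_F^2\le C(1+\|b_j\|^2)\|\dot b\|^2$. The contributions to the Fisher information are as follows.

- The law of $h$ does not depend on $b_j$.
- The matrix $\Sigma^*$ follows a location family, with information at most $C\|\dot A\|_F^2$.
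- Given $\Sigma^*$, rows $2,\dots,n$ of $(Z_ju'+\zeta_j,\,b_{j+1})$ are i.i.d. $\mathcal N(0,\Sigma^*/n)$ and independent of $h$ and row $1$. They contribute nothing.
- Given $(h,\Sigma^*)$, row $1$ is Gaussian with mean $(\langle h,u'\rangle,\langle h,b_j\rangle)$ and covariance $(\Sigma^*-A)/n\succeq I/n$. Its information is at most $n\langle h,\dot b\rangle^2+\|\dot A\|_F^2$.

Since $n\,\mathbb E\langle h,\dot b\rangle^2=\|\dot b\|^2$, the total is at most $C(1+\|b_j\|^2)\|\dot b\|^2$. Summing over the coordinates of $w$ and using (10) bounds the trace by $Cr^2$.

Lemma 4, applied with $r=\min\{1,(n^2/(CT))^{1/2}\}$, proves the theorem. ∎

*Proof of Proposition 1.* Take blocks of size one and $w\in\{-1,1\}$. Draw signs $\sigma_0,\dots,\sigma_K$ uniformly subject to $\prod_j\sigma_j=w$. Set $p_j=\sigma_jx^{(j)}x^{(j+1)}$ for $j<K$, and $p_K=\sigma_Kx^{(K)}$. The calculation of the mean above gives $\nabla F(0)=\omega\bar w$, with $\omega=\lambda(-\lambda)^K$.

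The rooms are disjoint, so, given the keys, each call reveals at most one sign. Any $K$ of the signs are independent and uniform. The transcript of a $K$-call algorithm therefore has the same law for both values of $w$.

By the last step in the proof of Lemma 4, no point has gradient norm at most $|\omega|/10$ for both objectives. For one of them, the expected gradient norm is thus at least $|\omega|/20$. ∎
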